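# Cooperation Without Equilibrium: The Critical Learning Rate of Policy Gradient under Reverse Out-for-Tat

Claude

*Autonomous unpublished manuscript*

## Abstract

Partner selection rewards cooperation only when agents differ, so cooperation lasts only as long as the population variance does. Russell, Leung and Turrini showed that the Out-for-Tat and Reverse Out-for-Tat rules give policy-gradient learners the same incentive in two-round episodes, and that a positive incentive stays positive in longer ones. We ask whether Reverse Out-for-Tat can maintain the variance on which it relies. For episodes of $H\ge3$ rounds, we prove that pure defection is the only Nash equilibrium, and that the exact gradient reaches it from every interior initial population. The sampled REINFORCE gradient can nevertheless sustain cooperation forever. As the cost-to-benefit ratio $c/b$ tends to zero, it has a sharp transition at the learning rate
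$$\alpha_c=\frac{12H(H-2)}{(H-1)^2(H+1)(2H+1)}\,\frac{c^2}{b^3}.$$
Below this rate, every interior population collapses. Above it, there is a stationary distribution with cooperation level $1-O(\sqrt{c/b})$ and an explicit Gamma profile. At small learning rates well above $\alpha_c$, nearly full cooperation emerges and persists even from a homogeneous start. The results hold both for the unapproximated update and for its diffusion model.

## 1 Introduction

In a social dilemma, a self-interested agent cooperates only if something repays the cost. Partner selection is one such mechanism: the action taken today affects who the agent meets tomorrow. Simulations show that it can lead reinforcement learners to cooperate [3, 4].

Russell, Leung and Turrini [1] gave a mean-field theory of this effect for policy gradient. They study Out-for-Tat (OFT), which keeps a pair together when both cooperate, and Reverse Out-for-Tat (ROFT), which keeps a pair together when both defect. In two-round episodes, both rules give the incentive $b\,\mathrm{Var}(\rho)-2c$, where $\rho$ is the distribution of strategies. If this is positive, the mean dynamics converge to a more cooperative population, and the initial incentive is also positive for every longer episode.

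Learning changes the variance as well as the mean. It is therefore natural to ask whether a rule preserves the variance that makes it work, and, if it does not, how much sampling noise is needed to replace what is lost. We answer both questions for ROFT.

**Contribution.** We show that, from three rounds onwards, ROFT rewards cooperation most in the least cooperative agents. This pulls the population together and removes its variance, so the mean dynamics always end in defection (Theorem 3.1). Sampling noise acts in the opposite direction, and we find the learning rate at which the two effects balance, including the leading constant. Below it we prove global collapse (Theorem 4.1). Above it we construct a nearly fully cooperative stationary distribution (Theorem 4.2). Well above it we prove that cooperation emerges and persists (Theorem 4.3), and that it lasts exponentially long in a finite population (Corollary 4.1). The main tool is a covariance inequality, valid for all populations, which yields a Lyapunov function up to the critical rate.

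**Related Literature.** *Partner selection.* Conditional dissociation supports cooperation in evolutionary models [5], as do restarts under the replicator dynamics [2]. The idea that maintained variation can sustain cooperation which would otherwise unravel is due to McNamara and co-authors [6, 7]. In their models the variation comes from an outside source, such as mutation. Here it is generated by the learning rule, and its size depends on the population. The closest work is [1], whose model, recursion operator and characteristic coordinate we use. That paper also observes numerically, for OFT with two rounds, that a larger learning rate helps cooperation to start. Its stochastic theorems give a short-time increase in cooperation and the existence of a stationary measure, which may be pure defection.

*Learning dynamics.* Sampling noise can sustain oscillations that deterministic learning lacks [8], and can promote cooperation between memory-one learners [9]. Wolfe and Plotkin [10] show that heterogeneous learning rates can lead exact-gradient learners to generous tit-for-tat, against which every strategy earns the same payoff. Our agents are identical and memoryless, and their game has no cooperative equilibrium for noise to select.

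*Policy gradient dynamics.* The diffusion approximation used here follows [11]. In a fixed bandit problem without ties, softmax policy gradient converges to the best arm at every constant learning rate [12, 13]. Under partner selection, by contrast, the learning rate decides whether convergence to equilibrium is guaranteed.

## 2 Background

### 2.1 Repeated Prisoner's Dilemma

An episode has $H$ rounds. In round $h$, let $A_h$ and $\zeta_h$ indicate that the focal agent and its partner cooperate. The focal agent receives
$$r_h=b\zeta_h+c(1-A_h),\qquad b>c>0.$$
Under ROFT, the partner is kept if both defect and is otherwise replaced by an independent draw from the population. Throughout, the rule is ROFT and $H\ge3$ is fixed.

### 2.2 Policy Gradient

An agent cooperates independently in each round with probability $x=1/(1+e^{-z})$, where $z$ is the difference of its two softmax parameters. We write $y=1-x$ and $w=xy$. With learning rate $\alpha$ and zero baseline, as in [1], the REINFORCE update [14] is
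$$z\mapsto z+2\alpha\xi,\qquad \xi=\sum_{h=0}^{H-1}R^h(A_h-x),\qquad R^h=\sum_{l\ge h}r_l. \tag{1}$$
Let $\mathsf E$ denote expectation over one episode. The expected return is $J(x,\rho)=\mathsf ER^0$, and the reward difference is $\Delta G=\partial_xJ$. The update is unbiased: $\mathsf E\xi=w\Delta G$.

## 3 Model Formulation

In this section we define the dynamics, compute the reward difference for every episode length, and settle the noiseless case.

### 3.1 Setup

Let $\rho$ be the distribution of $x$ in the population, and let $\mathbb E$ denote the average over $\rho$. Put
$$\mu=\mathbb Ex,\qquad m=1-\mu,\qquad v=\mathrm{Var}(x).$$
In the agent-based model, each episode has a uniformly chosen focal agent. It draws partners from the empirical distribution and then applies (1).

In the mean-field model, $\rho_t$ is the law of a single agent who plays against $\rho_t$. We scale time so that each agent plays episodes at rate $1/(2\alpha)$. With primes denoting derivatives in $z$, we consider three generators:
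$$\mathcal L_\rho f=w\Delta G\,f', \tag{2}$$
$$\mathcal L_\rho f=w\Delta G\,f'+\alpha\,\mathsf{Var}(\xi)\,f'', \tag{3}$$
$$\mathcal L_\rho f=\tfrac1{2\alpha}\,\mathsf E\big[f(z+2\alpha\xi)-f(z)\big]. \tag{4}$$
Equation (2) gives the mean dynamics of [1], and (3) gives its Fokker–Planck model. Equation (4) keeps the update (1) without approximation. We call (3) and (4) the *stochastic dynamics*. All three are standard McKean–Vlasov processes [15].

A distribution is *interior* if it gives no mass to $\{0,1\}$, as is the case for any population of softmax agents. The population *collapses* if $\mu(t)\to0$.

### 3.2 Reward Structure

Let $Y$ be the defection probability of a random member of the population, and let $g=Y-m$. Following [1], define $\mathcal T\phi=Y\phi-\mathbb E[Y\phi]$. Set
$$a_j=\mathbb E[g\,\mathcal T^{j-1}g],\qquad \lambda_j=j(H-j).$$

**Proposition 3.1.** *For every population,*
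$$\Delta G=-Hc+b\sum_{j=1}^{H-1}\lambda_ja_j\,y^{j-1}. \tag{5}$$
*Moreover, $a_j=\int t^{j-1}\nu(dt)$ for a positive measure $\nu$ on $[0,1]$, and*
$$v=a_1\ge a_2\ge\dots\ge0,\qquad a_2=\mathbb E[Yg^2],\qquad ma_2\ge v^2. \tag{6}$$

This proposition is derived in Appendix A. The remaining results are proved in Appendix B.

With two rounds, (5) does not depend on the focal strategy. With three or more, it is strictly increasing in $y$ whenever $v>0$. An agent who often defects risks a long spell with a bad partner, and so gains more from ending the partnership by cooperating.

### 3.3 Evolution of the Mean Dynamics

Call $\rho$ a Nash equilibrium if $\rho$-almost every $x$ maximises $J(\cdot,\rho)$ on $[0,1]$.

**Theorem 3.1.** *For all $b>c>0$, pure defection is the only Nash equilibrium. Under the mean dynamics, every interior population collapses.*

The lasting gain that [1, Theorem 3.2] establishes for $H=2$ is therefore only temporary under ROFT with $H\ge3$, however large the initial variance or the ratio $b/c$.

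## 4 Stochastic Dynamics

Theorems 4.1–4.3 hold for both (3) and (4). Define
$$\kappa=\frac{\alpha b^3}{c^2},\qquad \kappa_H=\frac{12H(H-2)}{(H-1)^2(H+1)(2H+1)}.$$
For example, $\kappa_3=9/28$.

### 4.1 Collapse Below the Critical Learning Rate

**Theorem 4.1.** *Let $\bar\kappa<\kappa_H$. There is $c_0>0$, depending only on $H$ and $\bar\kappa$, such that every interior population collapses whenever $c/b\le c_0$ and $0<\kappa\le\bar\kappa$.*

We explain where the constant comes from. Replacing $(b,c,\alpha)$ by $(1,c/b,\alpha b)$ only rescales time, so take $b=1$. Then
$$\Delta G=\lambda_1(v-v_*)+yB(y),\qquad v_*=\frac{Hc}{H-1},\qquad B(y)=\sum_{j=2}^{H-1}\lambda_ja_jy^{j-2}.$$
The characteristic coordinate of [1] is
$$u=\frac1y-\frac1x+2z,\qquad u'=\frac1w,$$
in which the mean dynamics read $\dot u=\Delta G$. They decrease $\frac12\mathrm{Var}(u)$ at rate $\mathcal D=-\mathrm{Cov}(u,\Delta G)$. To bound this rate, define
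$$N=\mathbb E[1/y],\qquad \Gamma=\mathrm{Cov}(u,x),\qquad \Gamma_0=\mu\,\mathbb E[1/x]-1,\qquad \theta=2\lambda_2v_*/\lambda_1.$$

**Proposition 4.1.** *Let $b=1$. Every population with $\mathbb E[1/w]<\infty$ satisfies*
$$\mathcal D\ge\lambda_2a_2\Gamma, \tag{7}$$
$$\mathcal D\ge\lambda_2v^2N+B(m)(\Gamma_0+8v), \tag{8}$$
$$\mathcal D\ge\lambda_2v_*^2N+\theta\big[\lambda_1(v-v_*)N+B(m)\big]. \tag{9}$$

Up to a small error, the bracket in (9) is $\mathbb E[\Delta G/y]$. This is the time derivative of a population average, so it can be absorbed into a Lyapunov function. What remains is a contraction of at least $\lambda_2v_*^2N$.

Near full cooperation, noise increases $\frac12\mathrm{Var}(u)$ at rate about $\alpha\sigma N$, where $\sigma=\sum_{i=1}^Hi^2$. The two rates balance at $\alpha=\kappa_Hc^2$, because
$$\kappa_Hc^2\sigma=\lambda_2v_*^2. \tag{10}$$

### 4.2 Stationary Distribution

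Every distribution on $\{0,1\}$ is trivially stationary, since the update vanishes there. The next result gives an interior stationary distribution, and shows that the constant in Theorem 4.1 is optimal.

**Theorem 4.2.** *Let $\kappa$ range over a compact subset of $(\kappa_H,\infty)$. For all sufficiently small $c/b$, uniformly in $\kappa$, there is an interior stationary distribution with the following property. As $c/b\to0$ with $\kappa$ fixed, $y\sqrt{b/c}$ converges in law to the Gamma distribution with shape*
$$k=\frac{2\kappa_H}{\kappa-\kappa_H}$$
*and variance $H/(H-1)$. Its mean level of cooperation is*
$$\mu=1-(1+o(1))\sqrt{\frac{kH}{H-1}\cdot\frac cb}.$$

The transition is thus discontinuous in the limit. As $\kappa$ crosses $\kappa_H$, the highest sustainable level of cooperation jumps from zero to nearly one.

### 4.3 Emergence of Cooperation

Further above the threshold, cooperation needs neither a tuned initial condition nor any initial variance.

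**Theorem 4.3.** *For every $\varepsilon\in(0,\frac12)$ there is $K=K(H,\varepsilon)$ with the following property. If*
$$K(c/b)^2\le\alpha b\le1/K,$$
*then every interior population with $\mu(0)\ge\varepsilon$ satisfies $\mu(t)\ge1-\varepsilon$ for all sufficiently large $t$.*

Together, Theorems 4.1–4.3 decide whether collapse is inevitable for all small $c/b$ and $\alpha b$, outside a window of relative width $o(1)$ around $\alpha_c=\kappa_Hc^2/b^3$. The last theorem also transfers to the agent-based model.

**Corollary 4.1.** *Fix parameters as in Theorem 4.3. There is $\gamma>0$ such that the following holds for all large $n$ and every interior population of $n$ agents with initial mean at least $\varepsilon$. With probability at least $1-e^{-\gamma n}$, the mean reaches $1-\varepsilon/2$ and subsequently stays at least $1-\varepsilon$ for $e^{\gamma n}$ consecutive episodes.*

## 5 Conclusion

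Beyond two rounds, ROFT removes the variance that it needs in order to reward cooperation. Equilibrium analysis and the mean dynamics both predict defection. For REINFORCE, that prediction is correct below $\alpha_c$ and can fail almost completely above it. Since $\alpha_cb$ is of order $(c/b)^2$, the failure occurs at very small learning rates.

The sharp constant is asymptotic in $c/b$, and it is specific to the zero baseline, which determines the size of the noise. We have not proved that the distribution in Theorem 4.2 is unique or attracting. Persistence from general initial conditions is established only in the range of Theorem 4.3, and extending it down to $\kappa_H$ is a natural next step.

## A Derivations

From now on $b=1$. In the stochastic dynamics we assume $\alpha\le1$. Constants in $O(\cdot)$ depend only on $H$, unless a subscript says otherwise.

### A.1 Reward Difference

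**Proof of Proposition 3.1.** As in [1], the density $q_h$ of the round-$h$ partner with respect to $\rho$ satisfies $q_0=1$ and
$$q_{h+1}=yYq_h+1-y\,\mathbb E[Yq_h].$$
By induction, $q_h=1+\sum_{j=1}^hy^j\mathcal T^{j-1}g$. That partner therefore defects with probability $m+\sum_{j=1}^ha_jy^j$. Summing over rounds gives
$$J=H\mu+Hcy-\sum_{j=1}^{H-1}(H-j)a_jy^j,$$
and differentiation gives (5).

On the mean-zero subspace of $L^2(\rho)$ we have $\mathbb E[\phi\mathcal T\psi]=\mathbb E[Y\phi\psi]$. Thus $\mathcal T$ is self-adjoint with $0\le\mathcal T\le1$, and we take $\nu$ to be the spectral measure of $g$. Finally, Cauchy–Schwarz gives $v^2=\mathbb E[Yg]^2\le ma_2$. ∎

Another induction gives $\mathcal T^jg=Y^jg-\sum_{i=1}^ja_iY^{j-i}$. Since $\mathbb E[gY^i]=O(v)$, we obtain
$$a_j=\mathbb E[Y^{j-1}g^2]+O(v^2)\qquad(j<H). \tag{11}$$

### A.2 Sampling Noise

Define $S$ by $wS=\mathsf{Var}(\xi)$ for (3) and by $wS=\mathsf E\xi^2$ for (4). Since $|\xi|\le2H^2$, Taylor's theorem gives, in both cases,
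$$\mathcal L_\rho f=w\Big[\Delta G\,f'+\alpha Sf''+O\Big(\alpha^2S\sup_{|s|\le4H^2\alpha}|f'''(z+s)|\Big)\Big]. \tag{12}$$

**Lemma A.1.** *The function $S$ is a polynomial in $x$, $c$ and the first $H$ moments of $\rho$. Let $S_*(\mu)=\sum_{i=1}^H(i^2\mu^2+i\mu m)$, so that $S_*(1)=\sigma$. Uniformly in $x$,*

1. $S=S_*(\mu)+O(v+c)$;
2. $S\le\sigma\mu+O\big(c\mu+c^2+w(v+c)\big)$;
3. $|S|+|\partial_xS|=O(\mu+c)$.

*Proof.* Condition on the focal actions $A=(A_h)$. The probability of any sequence of partner actions is a product, over partnerships, of terms $\mathbb E[x^iy^j]=\mu^im^j+O(v)$. Hence $\mathsf E\xi^2$ is a polynomial. It vanishes at $x=0$ and $x=1$, so it is divisible by $w$. It also vanishes when $c$ and all moments of $x$ are zero. The same is true of $\mathsf{Var}(\xi)$. Every moment is at most $\mu$, which proves part 3.

The product formula also shows that, given $A$, the partner actions are within $O(v)$ in total variation of independent Bernoulli($\mu$) variables. Thus $\mathsf E[R^hR^l\mid A]$ varies with $A$ by only $O(v+c)$. For $h\ne l$, it follows that
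$$\mathsf E[R^hR^l(A_h-x)(A_l-x)]=O\big(w^2(v+c)\big).$$
For the diagonal terms, put $i=H-h$. Then $\mathsf E[(R^h)^2\mid A]=i^2\mu^2+i\mu m+O(v+c)$, which proves part 1 for (4).

A partner who has been kept $j$ times has conditional law proportional to $y^j\rho$, and so cooperates with probability at most $\mu$. By Cauchy–Schwarz,
$$\mathsf E[(R^h)^2\mid A]\le i^2\big((1+2c)\mu+c^2\big),$$
which proves part 2 for (4). Passing to (3) subtracts from $S$ the non-negative term $w\Delta G^2=O(v+c)$. ∎

The polynomial $S$ is strictly positive. At $x\in\{0,1\}$ it is at least $c^2$. For other $x$, the variable $\xi$ is negative if the agent always defects and non-negative if it always cooperates. The diffusion coefficient in (3) is therefore Lipschitz, as the standard existence theory requires.

Since $\partial_z=w\partial_x$, equation (12) gives, for each fixed polynomial $\phi(x)$,
$$\frac d{dt}\mathbb E\phi=\mathbb E\big[w^2\big(\Delta G\,\partial_x\phi+O_\phi(\alpha)\big)\big]. \tag{13}$$

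**Lemma A.2.** *There is $L_0=L_0(H)$ such that the following holds for every interior population and every $\tau>0$. If $\Delta G\le-L_0\alpha-\tau$ for all $x$ and all large $t$, then $\mu\to0$. If $\Delta G\ge L_0\alpha+\tau$ for all $x$ and all large $t$, then $\mu\to1$.*

*Proof.* In the first case, (12) gives
$$\mathcal L_\rho e^z=x^2(\Delta G+O(\alpha))\le-\tau x^2.$$
Conditionally on its value at a large time, $e^{z_t}$ is a non-negative supermartingale, and $\int x_t^2\,dt<\infty$ almost surely. Hence $x_t$ converges, and its limit is zero. In the second case, use $e^{-z}$. ∎

## B Missing Proofs

### B.1 Mean Dynamics

**Proof of Theorem 3.1.** If $v>0$, then (5) and (6) make $J(\cdot,\rho)$ strictly concave. It has a single maximiser, so $\rho$ is not an equilibrium. If $v=0$, then $\Delta G=-Hc$, and the only maximiser is $x=0$.

Any two characteristics of (2) satisfy
$$\frac d{dt}|u_t-\tilde u_t|\le-\lambda_2a_2|x_t-\tilde x_t|\le-\lambda_2v^2|x_t-\tilde x_t|.$$
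Thus $v^2|x_t-\tilde x_t|$ is integrable in time. It is also Lipschitz in time, so it tends to zero. Average over two independent initial points. Dominated convergence and $\mathbb E|x_t-\tilde x_t|\ge2v$ give $v\to0$. Hence $\Delta G\to-Hc$ uniformly, and $u_t\to-\infty$ along every characteristic. ∎

### B.2 The Covariance Inequality

We repeatedly use the fact that two increasing functions have non-negative covariance. Direct calculation gives
$$\Gamma_0=\mathrm{Cov}(1/x,y),\qquad \mu\Gamma_0=\mathbb E[g^2/x]\ge v,\qquad \mathrm{Cov}(-1/y,y)=mN-1\ge0.$$
Since $dz/dx\ge4$ and $1/w=1/x+1/y$, we also have
$$\Gamma\ge\Gamma_0+8v,\qquad \mu\,\mathbb E[1/w]\le N+\Gamma_0. \tag{14}$$

**Proof of Proposition 4.1.** Both $-u$ and $\Delta G-\lambda_2a_2y$ are non-decreasing in $y$. This gives (7).

For (8), split $-u$ into three increasing functions of $y$:
$$-u=\Big(-\frac1y\Big)+\Big(\frac1x+8y\Big)+(-2z-8y).$$
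The third has non-negative covariance with $\Delta G$.

The first contributes at least $\lambda_2a_2(mN-1)$. By Cauchy–Schwarz,
$$v^2=\mathbb E[(y-m)(y-1/N)]^2\le a_2\,\mathbb E\frac{(y-1/N)^2}{y}=a_2\,\frac{mN-1}{N}.$$
This contribution is therefore at least $\lambda_2v^2N$.

The second function, $f(y)=1/x+8y$, is convex, so $\mathbb Ef=f(y_0)$ for some $y_0\ge m$. Since $\Delta G$ is also convex in $y$, each of its chords with an endpoint at $y_0$ has slope at least that of the chord from $0$ to $y_0$. That slope is $B(y_0)\ge B(m)$. Hence
$$\mathrm{Cov}(f,\Delta G)=\mathbb E\big[(f-f(y_0))(\Delta G-\Delta G|_{y_0})\big]\ge B(m)\,\mathrm{Cov}(f,y)=B(m)(\Gamma_0+8v).$$
This proves (8).

For (9), write $B=B(m)$. We first show that
$$\Gamma_0+8v\ge4v+2Bm/\lambda_1. \tag{15}$$
With the supremum taken over mean-zero $\phi$, the spectral theorem gives
$$\int\frac{\nu(dt)}{1-t}=\sup_\phi\mathbb E[2g\phi-x\phi^2]\le\mathbb E[g^2/x]=(1-m)\Gamma_0.$$
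Since $\lambda_j\le j\lambda_1$, we also have
$$Bm/\lambda_1\le\int\big[(1-tm)^{-2}-1\big]\nu(dt).$$
The measure $\nu$ has mass $v$. Writing $s=tm$, it therefore suffices to prove
$$\frac1{(1-m)(1-t)}+6\ge\frac2{(1-s)^2}.$$
The first term is at least $(1-\sqrt s)^{-2}\ge(1+3s)/(1-s)^2$. Moreover,
$$1+3s+6(1-s)^2-2=6s^2-9s+5>0.$$
This proves (15).

Now subtract the right side of (9) from that of (8). Using $N\ge1/m$, (15) and $\lambda_2\le2\lambda_1$, the difference is
$$\lambda_2(v-v_*)^2N+B(\Gamma_0+8v-\theta)\ \ge\ \frac{\lambda_2}m\Big(v-v_*+\frac{Bm}{\lambda_1}\Big)^2\ \ge\ 0.$$
This proves (9). ∎

### B.3 Collapse

In this subsection, $0<\alpha\le\kappa_Hc^2$ and the initial population is interior. Put
$$\Lambda=\sum_{j=1}^{H-1}\lambda_ja_j=Hc+\max_x\Delta G.$$
By (6), $\lambda_1v\le\Lambda\le\lambda_1v+O(a_2)$. In particular, $\Lambda=O(v)=O(\mu)$. The next two lemmas deal with the configurations in which the Lyapunov estimate does not apply.

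**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for small $c$. If $\mu\le\delta$ and $\Lambda\le(1-\varepsilon)Hc$ at some time, then the population collapses.*

*Proof.* Let $Q=\sum_{j=1}^{H-1}\mathrm{Cov}(y^j,y^{H-j})$. We have $\mathbb Ey^j=m^j+O(v)$ and
$$y^j-m^j=(y-m)\big(1+y+\dots+y^{j-1}+O(\mu)\big).$$
Comparing coefficients shows that
$$\sum_{j=1}^{H-1}(1+\dots+y^{j-1})(1+\dots+y^{H-j-1})=\sum_{j=1}^{H-1}\lambda_jy^{j-1}.$$
Together with (11) and $v\le\mu$, these identities give $Q=(1+O(\mu))\Lambda$.

Follow the dynamics from the given time for as long as $\Lambda\le(1-\varepsilon/2)Hc$. By (13), $\dot\mu\le-\varepsilon c\,\mathbb Ew^2$, so $\mu$ stays at most $\delta$. Also by (13),
$$\dot Q=2\sum_j\mathrm{Cov}(\beta_j,y^{H-j})+O(\alpha\,\mathbb Ew^2),\qquad \beta_j=jx^2y^{j+1}|\Delta G|.$$
Each $\beta_j$ is increasing in $x$ on $[0,1/H]$. For $\tilde x\le x$, consider the product
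$$(\beta_j(x)-\beta_j(\tilde x))(y^{H-j}-\tilde y^{H-j}).$$
It is non-positive if $x\le1/H$, and it is at most $\beta_j(\tilde x)=O(c\tilde w^2)$ otherwise. For $\delta\le1/(2H)$, Chebyshev's inequality gives $\rho(x>1/H)=O(v)=O(c)$. Averaging over independent pairs yields
$$\dot Q\le O(c^2)\,\mathbb Ew^2\le O(c/\varepsilon)\,|\dot\mu|.$$
The total increase of $Q$ is thus $O(c\delta/\varepsilon)$, and so $\Lambda\le(1-\varepsilon)Hc+O(c\delta/\varepsilon)$. For small $\delta$, the level $(1-\varepsilon/2)Hc$ is never reached. Lemma A.2 now gives collapse. ∎

**Lemma B.2.** *Fix $K,\delta>0$ and let $c$ be small. If the population does not collapse, then at all sufficiently large times $\mu\ge\delta$ implies $a_2\ge K\alpha$.*

*Proof.* We first treat small $m$. Choose $\tau=\tau(H)>0$ so that $v\le2\tau c$ has two consequences: $\Delta G\le-2c$, and $w^2|\Delta G|$ is increasing in $y$ on $[0,\frac14]$. This is possible because $\Lambda$ and $\partial_y\Delta G$ are $O(v)$. By Lemma A.2, $v(t_0)>2\tau c$ at some time $t_0$.

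Suppose that $t>t_0$, $m(t)\le\delta'\le\frac18$ and $v(t)<2\tau c$. Let $s<t$ be the last time at which $v=2\tau c$. On $[s,t]$ we have $\dot m\ge c\,\mathbb Ew^2$. Hence $m\le\delta'$ there, and $\rho(y>\frac14)=O(c)$. The pair argument of Lemma B.1 gives
$$\dot v=2\,\mathrm{Cov}(y,w^2|\Delta G|)+O(\alpha\,\mathbb Ew^2)\ge-O(c^2)\,\mathbb Ew^2\ge-O(c)\,\dot m.$$
Thus $v(t)\ge2\tau c-O(c\delta')$. For a small enough $\delta'=\delta'(H,K)$, whenever $t>t_0$ and $m\le\delta'$ we therefore have
$$a_2\ge v^2/m\ge\tau^2c^2/\delta'\ge K\alpha.$$

It remains to exclude the case $m(t)>\delta'$, $\mu(t)\ge\delta$ and $a_2(t)<K\alpha$. Fix $T$, to be chosen below, and let $t\ge T$. By (6), $v(t)=O_K(c)$. Equation (13) gives $|\dot v|=O(v+\alpha)$ and $|\dot\mu|=O(v+c)$. By Gronwall's inequality, throughout $[t-T,t]$,
$$v=O_{K,T}(c),\qquad \mu=\mu(t)+O_{K,T}(c).$$
With $\tilde y$ an independent copy of $y$, put
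$$P=ma_2-v^2=\tfrac12\,\mathbb E[y\tilde y(y-\tilde y)^2]\ge0.$$
The velocity $-w^2\Delta G$ of $y$ vanishes at $y=0$ and has Lipschitz constant $O_{K,T}(c)$. Its contribution to $\dot P$ is therefore at least $-O_{K,T}(c)P$.

As $c\to0$, the population concentrates at $m$. By (12) and Lemma A.1, the remaining contribution to $\dot P$ is
$$\alpha\big[2m^2(\mu m)^3S_*(\mu)+o(1)\big]\ge p\alpha,$$
where $p>0$ depends only on $H$, $\delta$ and $\delta'$. Choose $T=2K/p$. For small $c$, integration gives $a_2(t)\ge P(t)\ge p\alpha T/2=K\alpha$, a contradiction. ∎

**Proof of Theorem 4.1.** By (10), we can fix $\varepsilon\in(0,\frac18)$, depending only on $H$ and $\bar\kappa$, with
$$\alpha\sigma\le(1-8\varepsilon)\lambda_2v_*^2. \tag{16}$$
Below we choose $K$ large and $\delta$ small in terms of $H$ and $\varepsilon$, and then take $c$ small.

Suppose that the population does not collapse. Since $\Lambda=O(\mu)$, Lemma B.1 gives $c=O(\mu)$ at all times. The two lemmas together show that, at all large times,
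$$a_2\ge K\alpha,\qquad\text{or}\qquad \mu\le\delta\ \text{ and }\ \Lambda\ge(1-\varepsilon)Hc. \tag{17}$$
Assume for now that $z_0$ is bounded, so that $z_t$ has all exponential moments.

*The Lyapunov function.* Define $\Psi(z)$ by $\Psi(0)=0$ and $\Psi'=1/(yw)$. Then $d\Psi/du=1/y$, and so $\Psi\ge2u$. Set
$$\mathcal V=\tfrac12\mathrm{Var}(u)+(1-2\varepsilon)\,\theta\,\mathbb E\Psi.$$
The second and third derivatives of $\Psi$ are $O(\Psi')$. Hence (12) gives
$$\frac d{dt}\mathbb E\Psi=I+O(\alpha N),\qquad I=\mathbb E[\Delta G/y]=\lambda_1(v-v_*)N+\mathbb EB(y).$$
We have $u''=(2x-1)/w$ and $|u|+|u'''|=O(1/w)$. Applying (12) to $\frac12(u-\mathbb Eu)^2$, and using $S=O(\mu)$, gives
$$\frac d{dt}\tfrac12\mathrm{Var}(u)=-\mathcal D+\alpha\,\mathbb E[S/w]+\alpha\,\mathrm{Cov}\big(u,S(2x-1)\big)+O\big(\alpha^2\mu\,\mathbb E[1/w]\big).$$
By part 3 of Lemma A.1, $S(2x-1)$ has Lipschitz constant $O(\mu)$ in $x$. Since $u$ is increasing in $x$, the covariance is $O(\mu\Gamma)$. By part 2, (14) and $v\le\mu\Gamma$,
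$$\mathbb E[S/w]\le(\sigma+O(c))(N+\Gamma_0)+O(\mu\Gamma).$$
Consequently, for some $L=L(H)$ and small $c$,
$$\dot{\mathcal V}\le-\mathcal D+(1-2\varepsilon)\theta I+(1+\varepsilon)\alpha\sigma(N+\Gamma_0)+L\alpha\mu\Gamma. \tag{18}$$
Choose $K=(2\sigma+L+1)/\varepsilon$, and take $\delta\le\varepsilon/L$ small enough for Lemma B.1. We claim that (17) implies
$$\dot{\mathcal V}\le-\varepsilon\alpha(N+\Gamma). \tag{19}$$

*Case 1: $a_2\ge K\alpha$.* Taylor's theorem gives $\mathbb EB(y)=B(m)+O(a_2v)$. By (7) and (14), $a_2v=O(\mathcal D)$. Thus (9) yields
$$\theta I\le(1+O(c))\mathcal D-\lambda_2v_*^2N.$$
Substituting into (18),
$$\dot{\mathcal V}\le-\varepsilon\mathcal D+(2\sigma+L)\alpha\Gamma-\big[(1-2\varepsilon)\lambda_2v_*^2-(1+\varepsilon)\alpha\sigma\big]N.$$
By (7), $\mathcal D\ge K\alpha\Gamma$. The choice of $K$ and (16) now give (19).

*Case 2: $a_2<K\alpha$.* By (17), $\mu\le\delta$ and
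$$v\ge(1-\varepsilon)v_*-O(K\alpha)\ge(1-2\varepsilon)v_*.$$
Therefore
$$B(m)\ge\lambda_2a_2\ge\lambda_2v^2\ge(1-4\varepsilon)\lambda_2v_*^2\ge\alpha\sigma.$$
Combine (8) with $\lambda_2v^2\ge\lambda_2v_*^2+\theta\lambda_1(v-v_*)$. Since $\theta\,\mathbb EB=O(Kc^3)$ and $N\ge1$, for small $c$ we obtain
$$\mathcal D-\theta I\ge(1-4\varepsilon)\lambda_2v_*^2(N+\Gamma_0).$$
Also, (7) gives $\mathcal D\ge\alpha\sigma\Gamma$. Write the first two terms of (18) as $-2\varepsilon\mathcal D-(1-2\varepsilon)(\mathcal D-\theta I)$. Then (16) gives
$$\dot{\mathcal V}\le-(2\varepsilon\sigma-L\delta)\alpha\Gamma-\varepsilon\lambda_2v_*^2(N+\Gamma_0),$$
which implies (19).

Since $N\ge1$, we conclude that $\mathcal V\to-\infty$. The bound $\Psi\ge2u$ then forces $\mathbb Eu\to-\infty$ and, eventually, $\mathrm{Var}(u)\le4\theta|\mathbb Eu|$. Chebyshev's inequality gives $\mu\to0$, a contradiction.

*Unbounded initial logits.* Fix $c$ and $\alpha$. Let $\hat\rho_t$ be the law of $x_t$ conditional on $|z_0|\le R$. At every time, it is within $\omega=\mathbb P(|z_0|>R)$ of $\rho_t$ in total variation.

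Apply the two lemmas to $\rho_t$ with $2K$, $\delta/2$ and $\varepsilon/2$, decreasing $\delta$ if necessary. For small $\omega$, the law $\hat\rho_t$ then satisfies (17) and $c=O(\hat\mu)$ at all large times.

This law evolves under $\mathcal L_{\rho_t}$ rather than $\mathcal L_{\hat\rho_t}$. The coefficients $\Delta G$ and $S$, and their $x$-derivatives, differ by $O(\omega)$. With all quantities now computed under $\hat\rho_t$, (14) bounds the resulting error in (18) by
$$O(\omega)\big(\Gamma+\mathbb E[1/w]\big)=O(\omega/c)(N+\Gamma).$$
For large $R$, (19) thus holds for $\hat\rho_t$ with $\varepsilon/2$ in place of $\varepsilon$. Hence $\hat\mu\to0$ and $\limsup\mu\le\omega$. Letting $R\to\infty$ completes the proof. ∎

### B.4 Stationary Distribution

**Proof of Theorem 4.2.** We prescribe the constant and linear terms of the reward difference, solve the resulting linear problem, and then choose the prescribed terms consistently.

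*The linear problem.* Let $p_*=H/(H-1)$ and $q_*=\kappa\sigma/\lambda_2$. By (10), $q_*=p_*^2\kappa/\kappa_H$. Take a closed disc $\mathcal B$ centred at $(p_*,q_*)$ and contained in $\{p>0,\ q>p^2\}$, with radius independent of $\kappa$. Each $(p,q)\in\mathcal B$ determines $k,\vartheta>0$ through
$$p=k\vartheta^2,\qquad q=k(k+2)\vartheta^4.$$
Fix $r\in(0,1)$ with $2r\le k$ for all these parameters.

Put $W=e^{-z}/\sqrt c$, so that $y=\sqrt c\,xW$ and $w=\sqrt c\,x^2W$. For a constant $M$ chosen below, let $\mathcal K$ be the set of laws $\eta$ with
$$\mathbb E_\eta[W^5+W^{-r}]\le M.$$
This is a convex, weakly compact set of interior laws. For $(p,q,\eta)\in\mathcal B\times\mathcal K$, define
$$G=\alpha\sigma\Big(\frac{xW}\vartheta-k-1\Big)+\sum_{j=3}^{H-1}\lambda_ja_j(\eta)y^{j-1},\qquad \mathcal Af=\mathcal L_\eta f+w\big(G-\Delta G[\eta]\big)f'.$$
The added drift is bounded and Lipschitz in $z$, so $\mathcal A$ generates a Markov process.

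For $\eta\in\mathcal K$, Lemma A.1 gives $S=\sigma+O_M(\sqrt c)$. Also,
$$a_3=\mathbb E[(\mathcal Tg)^2]\le\mathbb E[Y^2g^2]=O_M(c^2),$$
so the sum in $G$ is $o(\alpha)\,xW$. For each fixed real $\ell$, (12) now gives
$$\frac{\mathcal AW^\ell}{\alpha\sigma\sqrt c}=\ell x^2W^{\ell+1}\Big[k+1+\ell+o(1)-\Big(\frac1\vartheta+o(1)\Big)xW\Big]. \tag{20}$$
Here $o(1)$ is uniform in $W$ and in the parameters, as $c\to0$ with $M$ fixed.

The function $xW=W/(1+\sqrt cW)$ is increasing. For $\ell=6$, (20) is therefore at most $-W^5$ above a fixed value of $W$, and it is bounded below that value. For $\ell=-1-r$, it is at most $-\frac r2W^{-r}$ near zero, and at most a constant times $1+W$ elsewhere. Hence, for small $c$,
$$\frac{\mathcal A(W^6+W^{-1-r})}{\alpha\sigma\sqrt c}\le M_1-\frac{W^5+W^{-r}}{M_2}, \tag{21}$$
where $M_1$ and $M_2$ do not depend on $M$. Set $M=M_1M_2$.

Let $\Pi(p,q,\eta)$ be the set of $\pi\in\mathcal K$ such that $\int\mathcal Af\,d\pi=0$ for all $f\in C_c^\infty(\mathbb R)$. By (21) and Dynkin's formula, the time-averaged laws of the process started from a point are tight, and their limit points lie in $\Pi$. So $\Pi$ has non-empty convex values. Its graph is closed, because $\mathcal Af$ depends continuously on $(p,q,\eta)$ in the supremum norm.

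*The Gamma limit.* Let $c\to0$ along a sequence on which $(k,\vartheta)$ converges, and choose any $\eta\in\mathcal K$ and $\pi\in\Pi$ for each term. The laws of $W$ are tight in $(0,\infty)$. By (12), every limit point $\pi_0$ satisfies
$$\int\Big[W^3\,\partial_W^2\varphi+W^2\Big(k+2-\frac W\vartheta\Big)\partial_W\varphi\Big]d\pi_0=0\qquad\text{for all }\varphi\in C_c^\infty(0,\infty).$$
This is a non-degenerate ordinary differential equation on $(0,\infty)$, so $\pi_0$ has a smooth density $\phi$. Integrating once gives, for some constant $j_0$,
$$\partial_W\big(W^{1-k}e^{W/\vartheta}\phi\big)=j_0\,W^{-k-2}e^{W/\vartheta}.$$
The integral of $W^{-k-2}e^{W/\vartheta}$ diverges at both ends, so $\phi\ge0$ forces $j_0=0$. Thus $\pi_0$ is the Gamma law with shape $k$ and scale $\vartheta$.

The bound on $\mathbb EW^5$ gives convergence of the first three moments. As the sequence was arbitrary, we have, uniformly in all choices,
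$$\frac{m(\pi)}{\sqrt c}=k\vartheta+o(1),\qquad \frac{v(\pi)}c=p+o(1),\qquad \frac{\vartheta a_2(\pi)}{c^{3/2}}=q+o(1). \tag{22}$$

*Self-consistency.* Define
$$F(p,q,\eta)=\Big(\frac{v(\eta)}c-p_*+\frac{\alpha\sigma(k+1)}{\lambda_1c},\ \ \frac{\vartheta a_2(\eta)}{c^{3/2}}-q_*\Big).$$
By (5), $F=0$ is exactly the condition $G=\Delta G[\eta]$. Consider the correspondence
$$(p,q,\eta)\mapsto\big\{\mathrm{proj}_{\mathcal B}\big((p,q)-F\big)\big\}\times\Pi(p,q,\eta).$$
It maps a compact convex subset of a locally convex space to itself, has a closed graph, and has non-empty convex values. By the Kakutani–Fan–Glicksberg theorem [16], it has a fixed point.

At that point $\eta\in\Pi(p,q,\eta)$, so (22) gives $(p,q)-F=(p_*,q_*)+o(1)$. For small $c$ this lies inside $\mathcal B$. The projection is then inactive, so $F=0$ and $\mathcal A=\mathcal L_\eta$.

We have shown that $\int\mathcal L_\eta f\,d\eta=0$ for all $f\in C_c^\infty(\mathbb R)$. By Echeverría's theorem [17, Theorem 4.9.17], this gives a stationary process with generator $\mathcal L_\eta$ and marginal $\eta$. Finally, $(p,q)\to(p_*,q_*)$. Hence $k\vartheta^2\to H/(H-1)$ and $1+2/k=q/p^2\to\kappa/\kappa_H$, which gives the stated law and mean. ∎

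### B.5 Emergence

**Proof of Theorem 4.3.** Since $\Delta G\ge2v-Hc$, equation (13) gives
$$\dot\mu\ge(2v-v_0)\,\mathbb Ew^2,\qquad v_0=L(c+\alpha),$$
for a suitable $L=L(H)$. The hypotheses imply $v_0^2\le4L^2\alpha/K$.

Suppose that $v\le2v_0$ and $\mu\in[\varepsilon/2,1-\varepsilon/4]$. Apply (12) to $(x-\mu)^2$. The drift contributes $2\,\mathrm{Cov}(x,w^2\Delta G)=O(v_0^2)$. By Lemma A.1, for large $K$,
$$\dot v=O(v_0^2)+\alpha\big[2(\mu m)^3S_*(\mu)+O(\sqrt{v_0})\big]\ge p\alpha,$$
where $p=p(H,\varepsilon)>0$.

Choose a smooth non-decreasing $\chi:[0,\infty)\to[0,1]$ with slope at least $\frac12$ on $[0,1]$ and with $\chi=1$ on $[2,\infty)$. Put
$$\mathcal U=\mu-\frac\varepsilon4\big(1-\chi(v/v_0)\big),$$
so that $\mu-\varepsilon/4\le\mathcal U\le\mu$. We claim that
$$\dot{\mathcal U}\ge v_0\,\mathbb Ew^2\qquad\text{whenever }\ \mathcal U\in\mathcal I=[\varepsilon/2,\,1-\varepsilon/2]. \tag{23}$$
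If $v\ge v_0$, the term $\dot\mu$ already gives this bound, and the other term is non-negative. If $v<v_0$, then for large $K$,
$$\dot{\mathcal U}\ge-v_0+\frac{\varepsilon p\alpha}{8v_0}\ge v_0.$$
This proves (23).

Initially $\mathcal U\ge3\varepsilon/4$. If $\mathcal U$ is ever at least $1-\varepsilon/2$, then by (23) it remains so, and the theorem follows.

Otherwise, $\mathcal U$ stays in $\mathcal I$, and (23) gives $\int\mathbb Ew^2\,dt<\infty$. The integrand is Lipschitz in time, so $\mathbb Ew\to0$. It follows that $v=\mu m-\mathbb Ew\ge\varepsilon/8$ eventually. For large $K$, we then have $\Delta G\ge\varepsilon/8>L_0\alpha$. Lemma A.2 gives $\mu\to1$, which contradicts $\mathcal U\in\mathcal I$. ∎

**Proof of Corollary 4.1.** Evaluate $\mathcal U$ at the empirical distribution. It is a smooth function of the first two moments. One episode changes these by $O(w/n)$, where $w$ belongs to the focal agent. Their expected changes are $2\alpha/n$ times their rates of change under (4).

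Let $X$ be the increment of $\mathcal U$, and let $\mathsf E$ now include the choice of the focal agent. For a constant $L'$ independent of $n$, we have $|X|\le L'/n$. Whenever $\mathcal U\in\mathcal I$, (23) gives
$$\mathsf EX\ge\Big(\frac{2\alpha v_0}n-\frac{L'}{n^2}\Big)\mathbb Ew^2,\qquad \mathsf EX^2\le\frac{L'}{n^2}\,\mathbb Ew^2.$$
Hence, for a small $s>0$ and all large $n$, the process $e^{-sn\mathcal U}$ is a supermartingale while $\mathcal U\in\mathcal I$.

The process $\mathcal U$ leaves $\mathcal I$ almost surely. Indeed, on the event that it does not, the drift bound makes $\mathbb Ew^2$ summable over episodes, so $v\ge\varepsilon/8$ eventually. Start $\sum_ie^{-z_i}$ at any fixed episode and stop it when $v<\varepsilon/8$. As in Lemma A.2, this is a non-negative supermartingale, and $\mu\to1$ almost surely if it is never stopped. That is incompatible with $\mathcal U$ remaining in $\mathcal I$.

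By optional stopping, the exit is through the lower end with probability at most $e^{-sn\varepsilon/4}$. Otherwise, restart the clock when $\mathcal U\ge1-\varepsilon/2$, and put
$$\Theta=e^{-sn(\mathcal U-1+\varepsilon)}.$$
Its conditional mean does not increase while $\mathcal U\in\mathcal I$. When $\mathcal U$ is above $\mathcal I$, its next value is at most $e^{sL'-sn\varepsilon/2}$. Since $\Theta>1$ whenever $\mathcal U<1-\varepsilon$, the probability that this happens within $T$ episodes is at most $(T+1)e^{sL'-sn\varepsilon/2}$. Taking $\gamma=s\varepsilon/5$ proves the claim. ∎
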